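# Uniform exponential convergence of sample average approximation for generic piecewise smooth random functions: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Random functions; Sample average approximation; Uniform exponential convergence; Clarke subdifferential; Vapnik–Chervonenkis dimension; Genericity

## Abstract

Sun and Xu (2012) [19] proved uniform exponential convergence of sample averages of discontinuous random functions, such as the subdifferential of $\max(f(x,\xi),0)$, when each decision $x$ meets a discontinuity with probability zero. We determine what holds when the distribution is arbitrary and $f$ is a generic $C^k$ function, $k\geqslant1$, on a product of cubes in $\mathbb R^n\times\mathbb R^r$. For the indicator of $\{f>0\}$, and for the Clarke subdifferential of $\max(f,0)$ when $n\geqslant2$, there are two thresholds. A generic $f$ gives uniform exponential convergence under every distribution if and only if $k\geqslant r$. It gives a distribution-free sample size of order $\epsilon^{-2}$ if and only if
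$$k\geqslant n+r+\Big\lceil\tfrac12\big(\sqrt{8(n-1)(r-1)+25}-7\big)\Big\rceil .$$
Below each threshold there is a nonempty open set of functions in which the generic one fails for a suitable distribution. Convergence is arbitrarily slow below the second threshold, and the uniform law of large numbers breaks down below the first.

## 1. Introduction

Nonsmoothness in stochastic programming usually comes from switching: a cost or constraint changes its formula when a smooth function $f(x,\xi)$ of the decision $x\in\mathbb R^n$ and the data $\xi\in\mathbb R^r$ changes sign. Chance constraints, penalties and stochastic dominance constraints are of this kind. The analysis of sample average approximation (SAA) for such problems, and of its stationary points, calls for uniform convergence of averages of discontinuous functions.

Shapiro and Xu [17] obtained uniform exponential convergence for Hölder continuous random functions. Sun and Xu [19] extended it to almost H-calm functions and applied it to the Clarke subdifferential of $\max(f,0)$. Their argument needs a continuous expected value and negligible switching sets $\{\xi:f(x,\xi)=0\}$. They asked whether the first requirement can be weakened and how strong the second one is. Both involve the distribution of $\xi$, which is seldom known and may have atoms or be carried by a thin set.

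Some requirement is necessary. Tian and Royset [20] constructed an $f$, with Lipschitz gradient in $x$ and measurable in $\xi$, for which the uniform law for subdifferentials fails. The main positive results for general distributions assume a finite Vapnik–Chervonenkis (VC) dimension, as in Ruan [15], or derive it from analyticity or definability [9,14,18,21]. O-minimality of generic $C^\infty$ functions is the subject of Le Gal [11], in one variable, and of a preprint of Grigoriev [6]. That route is closed at finite smoothness, because a function definable in an o-minimal structure is $C^{k+1}$ on a dense open set and a generic $C^k$ function is not.

This paper asks whether failure is exceptional among $C^k$ functions of $(x,\xi)$ on a product of cubes, or survives perturbation. Let $\ell^*$ be the least positive integer with $\ell^*(\ell^*+1)/2>(n-1)(r-1)+2$, and put
$$k^*=k^*(n,r):=n+r-3+\ell^*. \tag{1.1}$$
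This is the number in the abstract. For example, $k^*(1,r)=r$, $k^*(2,2)=4$, $k^*(3,3)=7$ and $k^*(10,10)=30$. For the indicator of $\{f>0\}$ (Theorem 3.1), and for the subdifferential of $\max(f,0)$ with $n\geqslant2$ (Theorem 4.1), we prove the following.

| Smoothness | Generic $f\in C^k$ | Generic $f$ in some nonempty open set |
|---|---|---|
| $1\leqslant k<r$ | — | the uniform law fails for some distribution |
| $r\leqslant k<k^*$ | exponential convergence for every distribution | convergence is arbitrarily slow for suitable distributions |
| $k\geqslant k^*$ | exponential convergence with distribution-free constants | — |

The last row holds on an open dense set. With one more derivative, both positive statements also hold for almost every $f$ in the sense of prevalence [7].

The main step is to show that $k^*$ is the exact smoothness at which the sets $\{\xi:f(x,\xi)>0\}$ generically form a VC class. Unbounded VC dimension forces $f$ to vanish to order $k$ on an infinitesimal grid. We compare the number of equations that this imposes with the number of parameters of the grid, and an explicit polynomial shows that the count is sharp.

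## 2. Existing results

Let $n,r\geqslant1$, $\mathcal X=[-1,1]^n$ and $\Xi=[-1,1]^r$. We write $C^k$ for the Banach space $C^k(\mathcal X\times\Xi)$, in which polynomials are dense. Its members with Lipschitz derivatives of order $k$ form $C^{k,1}$.

Let $P$ be a Borel probability measure on $\Xi$, let $\xi^1,\dots,\xi^N$ be an iid sample from $P$, and let $P_N$ be the empirical measure. For a bounded Borel function $\phi$ on $\mathcal X\times\Xi$ put
$$\psi(x):=\mathbb E[\phi(x,\xi)],\qquad \phi_N(x):=\frac1N\sum_{i=1}^N\phi(x,\xi^i),\qquad Z_N:=\sup_{x\in\mathcal X}\|\phi_N(x)-\psi(x)\|.$$
The probability space is complete, so suprema of Borel functions over Euclidean Borel parameter sets are measurable.

A real valued $\phi$ is *almost H-calm* with modulus $\kappa$ and order $\gamma$ if, for every $x$ and $\epsilon>0$, there is $\delta_x(\epsilon)>0$ such that
$$|\phi(x',\xi)-\phi(x,\xi)|\leqslant\kappa(\xi)\|x'-x\|^\gamma\quad\text{whenever }\|x'-x\|<\delta_x(\epsilon),$$
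for all $\xi$ outside an open set of probability at most $\epsilon$.

**Theorem 2.1.** *(See [19, Theorem 3.1].) Let $\phi$ be bounded, lower semicontinuous and almost H-calm, with a modulus whose moment generating function is finite near zero. If $\psi$ is continuous, then for each $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ with $\mathrm{Prob}\{Z_N\geqslant\epsilon\}\leqslant c(\epsilon)e^{-N\beta(\epsilon)}$.*

A class of sets *shatters* a finite set if it cuts out all of its subsets. The VC dimension is the supremum of the sizes of shattered sets, and a VC class is one for which it is finite. We use two standard facts.

**Lemma 2.1.**

(i) *(See [22, Sections 2.6 and 2.14].) A Borel parametrized class $\mathcal D$ of VC dimension at most $d$, where $d\geqslant1$, satisfies $\mathbb E\sup_{D\in\mathcal D}|P_N(D)-P(D)|\leqslant K_0\sqrt{d/N}$ with an absolute constant $K_0$.*

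(ii) *Suppose that $\|\phi(x,\xi)-\phi(x,\xi')\|\leqslant L$ for all $x,\xi,\xi'$. If $\mathbb EZ_N\to0$, then for each $\epsilon>0$ there is $c$ such that*
$$\mathrm{Prob}\{Z_N\geqslant\epsilon\}\leqslant c\,e^{-N\epsilon^2/(2L^2)}\quad\text{for all }N.$$
*If $\mathbb EZ_N\leqslant K/\sqrt N$ for all $N$, one may take $c=e^{2K^2/L^2}$.*

Part (ii) is McDiarmid's inequality [12], $\mathrm{Prob}\{Z_N\geqslant\mathbb EZ_N+t\}\leqslant e^{-2Nt^2/L^2}$, with $t=\epsilon/2$. The constant $c$ covers those $N$ for which $\mathbb EZ_N>\epsilon/2$.

The basic discontinuous random function is the indicator of $C_f(x):=\{\xi\in\Xi:f(x,\xi)>0\}$. Its uniform error is
$$\Delta_N(f,P):=\sup_{x\in\mathcal X}\big|P_N(C_f(x))-P(C_f(x))\big|.$$
We denote the VC dimension of $\{C_f(x):x\in\mathcal X\}$ by $\mathrm{vc}(f)$. When $P$ charges the zero set of some $f(x,\cdot)$, both almost calmness and continuity of $\psi$ may fail. The next section uses neither.

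## 3. Generic switching functions and the sharp convergence results

**Definition 3.1.** A property holds for *generic* $f$ in an open subset of $C^k$ if the exceptions form a countable union of nowhere dense sets. A function $f\in C^{k^*}$ is *stably VC* if $\mathrm{vc}$ is bounded on a neighborhood of $f$ in $C^{k^*}$.

We begin with the threshold $r$. Let $\mathcal P$ be the space of polynomials of degree at most $r$ on $\mathbb R^n$. For $f\in C^r$ let $T^f_{x,\xi}\in\mathcal P$ be the Taylor polynomial of $h\mapsto f(x+h,\xi)$ at $h=0$.

**Definition 3.2.** A function $f\in C^r$ satisfies *condition* (J) if the set $\{\xi\in\Xi:T^f_{x,\xi}\in W\}$ is finite for every $x\in\mathcal X$ and every subspace $W\subset\mathcal P$ of codimension $r+1$.

**Proposition 3.1.** *If $f$ satisfies* (J), *then $\mathbb E\Delta_N(f,P)\to0$ for every $P$.*

**Proof.** Fix $\epsilon>0$. Let $P_c$ be the atomless part of $P$, and choose a finite set $S$ outside which the atoms have total mass at most $\epsilon$.

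Fix $x\in\mathcal X$ and write $T_\xi=T^f_{x,\xi}$. We claim that for some $\eta>0$,
$$P_c\big\{\xi:|T_\xi(h)|\leqslant\eta\|h\|^r\big\}\leqslant\epsilon\quad\text{whenever }0<\|h\|\leqslant\eta. \tag{3.2}$$
Otherwise (3.2) fails along sequences $\eta_i\to0$ and $h_i\to0$, and we may assume that $h_i/\|h_i\|\to u$. Define linear functionals $L_i(T):=T(h_i)/(\eta_i\|h_i\|^r)$ on $\mathcal P$. Pass to a subsequence for which
$$W:=\{T\in\mathcal P:\ \sup_i|L_i(T)|<\infty\}$$
has the largest possible dimension. Then $|L_i(T)|\to\infty$ for every $T\notin W$. By the reverse Fatou lemma, $P_c\{T_\xi\in W\}\geqslant\epsilon$.

A nonzero polynomial $T(h)=\sum_{j\leqslant r}c_j(u^Th)^j$ satisfies $|T(h_i)|\sim|c_j|\,\|h_i\|^j$, where $c_j$ is its first nonzero coefficient. It is therefore not in $W$. Thus $W$ has codimension at least $r+1$, and (J) gives $P_c\{T_\xi\in W\}=0$. This contradiction proves (3.2).

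Taylor's formula holds uniformly in $\xi$. Hence for all small $h\neq0$ with $x+h\in\mathcal X$,
$$C^-:=\{\xi:T_\xi(h)>\eta\|h\|^r\}\ \subset\ C_f(x+h)\ \subset\ \{\xi:T_\xi(h)>-\eta\|h\|^r\}=:C^+.$$
For $h=0$ put $C^\pm=C_f(x)$. Modify $C^\pm$ on $S$ so that they agree there with $C_f(x+h)$. Then $P(C^+\setminus C^-)\leqslant2\epsilon$.

As $h$ varies, the sets $C^\pm$ form a VC class. Indeed, apart from one set and from modifications on $S$, they are preimages of half-spaces of $\mathcal P$ under the fixed map $\xi\mapsto T_\xi$. Cover $\mathcal X$ by finitely many of these neighborhoods and let $\mathcal D$ be the union of the corresponding classes. It is a VC class, and
$$\Delta_N(f,P)\leqslant2\epsilon+\sup_{D\in\mathcal D}|P_N(D)-P(D)|.$$
Lemma 2.1(i) gives $\limsup_N\mathbb E\Delta_N\leqslant2\epsilon$. □

**Proposition 3.2.** *Put $M:=n+(r+1)\dim\mathcal P+1$. If $f\in C^{r,1}$, then $f+Q$ satisfies* (J) *for Lebesgue almost every polynomial $Q(x,\xi)$ of degree at most $r+M$. For every $k\geqslant r$, a generic $f\in C^k$ satisfies* (J).

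**Proof.** Call $f$ *exceptional* if there are $x\in\mathcal X$, a surjective linear map $A:\mathcal P\to\mathbb R^{r+1}$ and distinct $\xi_1,\dots,\xi_M\in\Xi$ with $AT^f_{x,\xi_l}=0$ for all $l$. Every function violating (J) is exceptional.

For fixed parameters $(x,A,\xi_1,\dots,\xi_M)$, the conditions $AT^{f+Q}_{x,\xi_l}=0$ are $M(r+1)$ affine equations in $Q$. They are independent, by polynomial interpolation in $\xi$. There are only $M-1+Mr$ parameters. Locally we can solve for $M(r+1)$ coefficients of $Q$ as Lipschitz functions of the parameters and the other coefficients. So the polynomials $Q$ with $f+Q$ exceptional are covered by countably many Lipschitz images of subsets of a space of one dimension less. They form a null set.

The exceptional $f\in C^k$ for which the $\xi_l$ can be chosen at mutual distances at least $1/j$ form a closed set. This follows from compactness of $\mathcal X$, $\Xi$ and the Grassmannian of kernels of $A$. The set has empty interior, by the first assertion applied to polynomials $f$. Take the union over $j$. □

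We turn to the threshold $k^*$, which needs three lemmas. The first provides divided differences in several variables.

Let $\mathbf x=(x_0,\dots,x_p)$ be distinct points of $\mathcal X$ and let $0\leqslant i\leqslant p$. The vectors
$$V_l:=\big((x_l-x_0)^\alpha\big)_{|\alpha|\leqslant i},\qquad l=0,\dots,i,$$
are linearly independent, because polynomials of degree at most $i$ interpolate any data at $i+1$ points. Take the component of $V_i$ orthogonal to $V_0,\dots,V_{i-1}$ and divide it by its maximum norm. Write the result as
$$(m_{i\alpha})_{|\alpha|\leqslant i}=\sum_{l\leqslant i}c_{il}V_l,\qquad\text{and put}\quad\lambda_i(g):=\sum_{l\leqslant i}c_{il}\,g(x_l).$$
We call the $c_{il}$ the *weights* of $\mathbf x$, and the numbers $m_{i\alpha}=\lambda_i((x-x_0)^\alpha)\in[-1,1]$ its *moments*. A tuple $\boldsymbol\xi=(\xi_0,\dots,\xi_q)$ of distinct points of $\Xi$ gives functionals $\mu_0,\dots,\mu_q$ in the same way.

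A sequence of tuples $\mathbf x^\nu$ *collapses* if all its points tend to one point $\bar x$ and its moments have limits $\bar m_{i\alpha}$. We then set
$$\bar\lambda_i(g):=\sum_{|\alpha|\leqslant i}\bar m_{i\alpha}\,\partial^\alpha g(\bar x)/\alpha!,$$
and define $\bar\mu_j$ likewise. The proof below uses Kergin interpolation, which Gass and Stecconi [5] also use to handle colliding points.

**Lemma 3.1.** *Suppose that $\mathbf x^\nu$ and $\boldsymbol\xi^\nu$ collapse.*

(i) *If $f_\nu\to f$ in $C^k$, $i\leqslant p$, $j\leqslant q$ and $i+j\leqslant k$, then $(\lambda_i^\nu\otimes\mu_j^\nu)f_\nu\to(\bar\lambda_i\otimes\bar\mu_j)f$.*

(ii) *The functionals $\bar\lambda_0,\dots,\bar\lambda_p$ are linearly independent, and so are $\bar\mu_0,\dots,\bar\mu_q$.*

**Proof.** Part (i). For $g\in C^i(\mathcal X)$, the Kergin interpolant is
$$\sum_{d=0}^i\int_{S_d}D^dg\Big(x_0+\sum_{l=1}^d\tau_l(x_l-x_0)\Big)(x-x_0,\dots,x-x_{d-1})\,d\tau,$$
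where $S_d=\{\tau\in\mathbb R_+^d:\sum\tau_l\leqslant1\}$ has volume $1/d!$. It is a polynomial of degree at most $i$ that agrees with $g$ at $x_0,\dots,x_i$, see [13].

Apply this operator to $f_\nu$ in both variables. The result has degree at most $i$ in $x$ and at most $j$ in $\xi$, and $\lambda_i^\nu\otimes\mu_j^\nu$ takes the same value on it as on $f_\nu$. The formula involves only derivatives of order at most $i+j\leqslant k$. So the coefficient of $(x-x_0^\nu)^\alpha(\xi-\xi_0^\nu)^\beta$ tends to $\partial_x^\alpha\partial_\xi^\beta f(\bar x,\bar\xi)/(\alpha!\beta!)$. The assertion follows from convergence of the moments.

Part (ii). For $i'<i$, the vector $\big(\lambda_{i'}((x-x_0)^\alpha)\big)_{|\alpha|\leqslant i}$ is a combination of $V_0,\dots,V_{i'}$, so it is orthogonal to $(m_{i\alpha})_\alpha$. By the argument of part (i), it converges to $\big(\bar\lambda_{i'}((x-\bar x)^\alpha)\big)_{|\alpha|\leqslant i}$. The corresponding vector for $\bar\lambda_i$ is $(\bar m_{i\alpha})_\alpha$, which is nonzero and orthogonal to all these limits. Hence $\bar\lambda_i$ is not a combination of its predecessors. □

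A tuple has $n(p+1)$ coordinates. The next lemma shows that $p$ of these degrees of freedom can be made to disappear in the limit. Its second part is an instance of Abhyankar's inequality [1].

Call a tuple *$\nu$-separated* if its points can be relabeled $y_0,\dots,y_p$ so that the numbers $\rho_l:=\|y_l-y_0\|^2$ satisfy
$$\Big|\sum_{l=1}^pw_l\log\rho_l\Big|\geqslant\nu\quad\text{for all }w\in\mathbb Z^p\text{ with }0<\|w\|_\infty\leqslant\nu. \tag{3.3}$$

**Lemma 3.2.**

(i) *Given $n,p,\nu$, every sufficiently large finite subset of $\mathbb R^n$ contains a $\nu$-separated tuple of $p+1$ points.*

(ii) *If $\mathbf x^\nu$ is $\nu$-separated for each $\nu$ and collapses, then the coordinates of $\bar x$ and the numbers $\bar m_{i\alpha}$ generate a field of transcendence degree at most $n(p+1)-p$ over $\mathbb Q$.*

**Proof.** Part (i). A set of diameter $d$ is a union of at most $\lceil10\sqrt n\rceil^n$ sets of diameter at most $d/10$. Keep the largest part repeatedly. For any prescribed $R$, a large enough set yields $E_0\supset\dots\supset E_R$ with positive diameters $d_{l+1}\leqslant d_l/10$. Choose $y_0\in E_R$. Each $E_l$ contains a point whose distance from $y_0$ lies in $[d_l/2,d_l]$. This gives $R+1$ candidates whose values of $\log\|y-y_0\|^2$ differ pairwise by more than 1.

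Select $y_1,\dots,y_p$ among the candidates in turn. At step $l$, the vectors $w$ whose last nonzero entry is $w_l$ exclude at most $(2\nu+1)^p$ intervals of values of $\log\rho_l$, each of length at most $2\nu$. A choice remains if $R\geqslant(2\nu+1)^{p+1}$.

Part (ii). Suppose that $d=n(p+1)-p+1$ of the generators, say $\bar U_1,\dots,\bar U_d$, are algebraically independent. Pass to a subsequence on which the relabeling is fixed, as are the position and sign of the entry used in each normalization. Then $\bar U_1,\dots,\bar U_d$ are the limits of fixed rational functions $U_1,\dots,U_d$ of $\mathbf x^\nu$, with rational coefficients.

The $U_i$ and the $\rho_l$ are $n(p+1)+1$ rational functions of $n(p+1)$ variables. So they satisfy an identity $\sum_wR_w(U)\rho^w=0$, where $w$ runs through a nonempty finite set and each $R_w$ is a nonzero polynomial over $\mathbb Q$. By (3.3), along a further subsequence there is one exponent $w$ such that $\rho^{w'}/\rho^w\to0$ for all the other exponents $w'$. Dividing by $\rho^w$ gives $R_w(\bar U)=0$, a contradiction. □

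The last lemma is a finite form of the extraction of graph-indexed indiscernibles in model theory, compare [16]. Submatrices keep the order of rows and columns.

**Lemma 3.3.** *Given a 0–1 matrix $H$ and positive integers $p,q,c$, there is a 0–1 matrix $H''$ with the following property. Whenever its sets of $p+1$ rows and its sets of $q+1$ columns are colored with $c$ colors, it has a submatrix equal to $H$ on which each of the two colorings is constant.*

**Proof.** Let $H$ have $h_1$ rows and $h_2$ columns. By Ramsey's theorem there is $R$ such that every $c$-coloring of the $(p+1)$-subsets of an $R$-set is constant within some $h_1$-subset. Let $H'$ have $R$ rows and consist of $h_2$ consecutive blocks, each listing all $2^R$ possible columns. Any $h_1$ rows of $H'$ carry a copy of $H$, with one column taken from each block. Thus $H'$ handles the row coloring. The transposed construction, applied to $H'$, gives a matrix $H''$ that always contains a copy of $H'$ on which the column coloring is constant. □

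From now on we write $a:=n-1$ and $b:=r-1$.

**Proposition 3.3.** *Let $k=k^*$, and let $D$ be the dimension of the space of polynomials of degree at most $k$ in $(x,\xi)$. Denote by $j^kf(z)\in\mathbb R^D$ the list of partial derivatives of $f$ of order at most $k$ at $z$.*

(i) *If $f\in C^k$ is not stably VC, then for some $\bar z\in\mathcal X\times\Xi$ the coordinates of $(\bar z,j^kf(\bar z))$ generate a field of transcendence degree at most $D-1$ over $\mathbb Q$.*

(ii) *If $f\in C^{k,1}$, then $f+Q$ is stably VC for Lebesgue almost every polynomial $Q$ of degree at most $k$.*

**Proof.** Part (i). Note that $k+1=a+b+\ell^*$ and $\ell^*\geqslant2$. Put
$$p:=k-a,\qquad q:=k-b,\qquad\Lambda:=\{(i,j):0\leqslant i\leqslant p,\ 0\leqslant j\leqslant q,\ i+j\leqslant k\}.$$

*Step 1: homogeneous configurations.* Fix $\nu$. The points and moments of a $(p+1)$-tuple in $\mathcal X$ form a vector in a fixed cube. Divide this cube into finitely many cells of diameter at most $1/\nu$. Color each tuple by its cell and by the signs of its weights. Color $(q+1)$-tuples in $\Xi$ in the same way.

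Let $H$ be a 0–1 matrix that contains every $(p+1)\times(q+1)$ 0–1 matrix as a submatrix. Take it to have at least $k+2$ rows and columns, and enough of both for Lemma 3.2(i) to apply in $\mathbb R^n$ and $\mathbb R^r$. Let $H''$ be given by Lemma 3.3, and append an identity matrix to its right.

Since $f$ is not stably VC, there is $f_\nu$ with $\|f_\nu-f\|_{C^k}\leqslant1/\nu$ whose sets shatter as many points as the enlarged matrix has columns. Assign these points to the columns. To each row assign a point $x$ such that $C_{f_\nu}(x)$ cuts out that row. The identity block makes these points $x$ distinct. Lemma 3.3 now gives ordered sets $E_\nu\subset\mathcal X$ and $F_\nu\subset\Xi$ such that:

- the matrix of $\mathbf 1\{f_\nu>0\}$ on $E_\nu\times F_\nu$ is $H$;
- all increasing $(p+1)$-tuples of $E_\nu$ have one color, and so do all increasing $(q+1)$-tuples of $F_\nu$.

Comparing the first tuple of $E_\nu$ with its shift by one place shows that its consecutive points are within $1/\nu$ of each other. Pass to a subsequence along which the points and moments of this tuple converge, and do the same for $F_\nu$. Then every sequence of increasing tuples from $E_\nu$ collapses, with the same $\bar x$ and $\bar\lambda_i$. Every such sequence from $F_\nu$ collapses with the same $\bar\xi$ and $\bar\mu_j$. Put $\bar z=(\bar x,\bar\xi)$.

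*Step 2: equations.* Fix $(i,j)\in\Lambda$, and let $c_{il}$ and $c'_{jl'}$ be the weights of $\lambda_i$ and $\mu_j$. For each $\nu$, their signs do not depend on the increasing tuples chosen. Since $H$ contains all patterns, we can choose the tuples so that, for $l\leqslant i$ and $l'\leqslant j$,
$$f_\nu(x_l,\xi_{l'})>0\iff c_{il}c'_{jl'}>0.$$
Then $(\lambda_i\otimes\mu_j)f_\nu\geqslant0$. Another choice of tuples gives $f_\nu(x_l,\xi_{l'})>0$ exactly when $c_{il}c'_{jl'}<0$, and hence $(\lambda_i\otimes\mu_j)f_\nu\leqslant0$. By Lemma 3.1(i) the two sequences have the same limit. Therefore
$$(\bar\lambda_i\otimes\bar\mu_j)f=0\quad\text{for all }(i,j)\in\Lambda. \tag{3.4}$$
These functionals are supported at $\bar z$ and have order at most $k$. They are linearly independent by Lemma 3.1(ii). So (3.4) consists of $|\Lambda|$ independent linear equations for $j^kf(\bar z)$.

*Step 3: counting.* Let $\mathbb K$ be the field generated by the coordinates of $\bar z$ and all the limit moments. It contains the coefficients of (3.4). By Lemma 3.2(i) we may compute the limits along $\nu$-separated tuples, listed in increasing order. Lemma 3.2(ii) then bounds the transcendence degree of $\mathbb K$ by
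$$\pi:=a(p+1)+b(q+1)+2.$$
By (3.4), adjoining $j^kf(\bar z)$ raises it by at most $D-|\Lambda|$. The set $\Lambda$ is a triangle with two disjoint corners removed, so
$$|\Lambda|=\frac{(k+1)(k+2)}2-\frac{a(a+1)}2-\frac{b(b+1)}2.$$
Substituting $k+1=a+b+\ell^*$ gives
$$|\Lambda|-\pi=\frac{\ell^*(\ell^*+1)}2-ab-2\geqslant1, \tag{3.5}$$
which proves part (i).

Part (ii). A point whose coordinates have transcendence degree at most $D-1$ lies in a real algebraic set of dimension at most $D-1$ defined over $\mathbb Q$. There are countably many such sets, and each is a finite union of smooth manifolds.

For $(z,J)\in(\mathcal X\times\Xi)\times\mathbb R^D$, let $Q_{z,J}$ be the polynomial of degree at most $k$ with $j^kQ_{z,J}(z)=J-j^kf(z)$. The map $(z,J)\mapsto Q_{z,J}$ is locally Lipschitz because $f\in C^{k,1}$. By part (i), every $Q$ for which $f+Q$ is not stably VC lies in the image of one of these algebraic sets. The images are null in $\mathbb R^D$. □

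We next show that neither threshold can be lowered. Write
$$x=(s,u_0,\dots,u_{a-1}),\qquad\xi=(t,v_0,\dots,v_{b-1}).$$
Both constructions use the following consequence of Brouwer's theorem.

(B) *Suppose that a $C^1$ map $\Psi$ between Euclidean spaces vanishes at a point where its derivative is onto. Given a neighborhood of that point, every continuous map uniformly close enough to $\Psi$ there has a zero in it.*

To see this, place the point at the origin and restrict to a subspace on which the derivative is an isomorphism $A$. If $\tilde\Psi$ is close to $\Psi$, then $w\mapsto w-A^{-1}\tilde\Psi(w)$ maps a small closed ball into itself.

**Proposition 3.4.** *Let $1\leqslant k<k^*$. There are a nonempty open set $\mathcal U\subset C^k$ and open sets $O\subset\operatorname{int}\mathcal X$, $O'\subset\operatorname{int}\Xi$ with the following properties.*

(i) *For generic $f\in\mathcal U$ and every $d$, there are disjoint balls $B_1,\dots,B_d\subset O'$ such that for each $\omega\in\{-1,1\}^d$ some $x\in O$ satisfies $\omega_if(x,\cdot)>0$ on $B_i$ for all $i$.*

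(ii) *Every $f\in\mathcal U$ satisfies $\partial f/\partial u_0\geqslant1/2$ on $O\times O'$ if $n\geqslant2$, and $\partial f/\partial v_0\geqslant1/2$ everywhere if $r\geqslant2$.*

**Proof.** Put $k_0:=k^*-1$ and $\ell:=\ell^*-1\geqslant1$. Then $k_0=a+b+\ell-1$ and $\ell(\ell+1)/2\leqslant ab+2$.

Call $s^it^j$ an *inner monomial* if $i\geqslant b$, $j\geqslant a$ and $i+j\leqslant k_0$. There are $\ell(\ell+1)/2$ of them. Number them $0,1,\dots$ by increasing $j$ and, for equal $j$, by increasing $i$. Let $o_j$ be the number given to $s^bt^j$. For $0\leqslant e<a$ define
$$g_e(s,t):=t^e+\sum_{j=a}^{k_0-b}s^{\,b+eb-o_j}\,t^j,$$
omitting terms with a negative exponent, and let
$$F(x,\xi):=F_0(s,t)+\sum_{e<a}u_e\,g_e(s,t)+\sum_{i<b}v_i\,s^i,\qquad F_0:=s^{b+1}t^{k_0-b}. \tag{3.6}$$
We have $\partial F/\partial u_0=1$ at the origin if $a\geqslant1$, and $\partial F/\partial v_0\equiv1$ if $b\geqslant1$. So (ii) holds for small neighborhoods $O,O'$ of the origins and a small neighborhood $\mathcal U$ of $F$.

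Let $w=(s_0,t_0,\alpha,\beta)$, where $\alpha(s)\in\mathbb R^a$ and $\beta(t)\in\mathbb R^b$ are polynomials of degree at most $k$. For small $w$ consider the curves
$$\gamma(s)=(s_0+s,\alpha(s)),\qquad\delta(t)=(t_0+t,\beta(t)).$$
Let $\Psi_f(w)$ be the Taylor polynomial of degree $k$ of $f(\gamma(s),\delta(t))$ at $(0,0)$. Since $F_0$ has degree $k_0+1$, we have $\Psi_F(0)=0$. Modulo terms of degree greater than $k$,
$$D\Psi_F(0)w=s_0\,\partial_sF_0+t_0\,\partial_tF_0+\sum_{e<a}\alpha_e(s)g_e(s,t)+\sum_{i<b}\beta_i(t)s^i.$$
We claim that this map is onto. It suffices to treat $k=k_0$, since truncation then gives the other cases.

- The last sum produces all monomials $s^it^j$ with $i<b$.
- Modulo these, for $i<b$ the product $s^ig_e$ is the inner monomial numbered $eb+i$, or zero if there is no such monomial. This produces all inner monomials numbered below $ab$.
- At most the last two inner monomials remain. The last one is $s^bt^{k_0-b}$. If $\ell\geqslant2$, the one before it is $s^{b+1}t^{k_0-b-1}$. They are multiples of $\partial_sF_0$ and $\partial_tF_0$.
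- For $i\geqslant b$ and $e<a$, the product $s^ig_e$ equals $s^it^e$ plus monomials already obtained.

This proves the claim. The map $\Psi_f$ is continuous, and it is uniformly close to $\Psi_F$ near $w=0$ when $f$ is close to $F$ in $C^k$. By (B), after shrinking $\mathcal U$, every $f\in\mathcal U$ admits $w$ with $\Psi_f(w)=0$, $\gamma(0)\in O$ and $\delta(0)\in O'$.

Fix such $f$ and $w$, and put $h(s,t):=f(\gamma(s),\delta(t))$. Its derivatives of order $i\leqslant k$ are $o(\rho^{k-i})$ on the disc of radius $\rho$. Let $\chi$ be a smooth compactly supported function equal to 1 near the origin. Then $h_\rho:=\chi(\cdot/\rho)h$ tends to zero in $C^k$ as $\rho\to0$. The function
$$f(x,\xi)-h_\rho(s-s_0,t-t_0)$$
is close to $f$ and vanishes on $\gamma(I)\times\delta(I)\subset O\times O'$ for a small interval $I$ around zero.

Choose $2^d$ points on the first arc and $d$ points on the second. Adding a small polynomial in $(s,t)$ produces any prescribed strict signs on this grid. Strict signs persist on small closed balls and under small perturbations of the function. So for each $d$ the property in (i) holds on an open dense subset of $\mathcal U$. □

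The second construction produces independent random bits, as do the counterexamples of [20]. Here they must be produced for a generic function.

**Proposition 3.5.** *Let $1\leqslant k<r$. There is a nonempty open set $\mathcal U\subset C^k$ such that a generic $f\in\mathcal U$ admits a distribution $P$ and points $x_1,x_2,\dots\in\operatorname{int}\mathcal X$ with the following properties. No $f(x_j,\cdot)$ vanishes on the support of $P$, and the signs of $f(x_j,\xi)$, $j\geqslant1$, are independent and symmetric. If $n\geqslant2$, then $\partial f/\partial u_0\geqslant1/2$ everywhere for all $f\in\mathcal U$.*

**Proof.** Let $\zeta=(\zeta_0,\dots,\zeta_k)$ be the first $k+1$ coordinates of $\xi$, and identify $\mathbb R^{k+1}$ with the subspace on which the other coordinates vanish. Put $F:=u_0+\sum_{i=0}^k\zeta_is^i$, omitting $u_0$ if $n=1$. Define
$$\Gamma_f(\zeta):=\big(\partial_s^if(0,\zeta)/i!\big)_{i=0}^k.$$
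Then $\Gamma_F$ is the identity. Let $B_\emptyset$ be the closed ball of radius $1/2$ about the origin of $\mathbb R^{k+1}$. Choose a neighborhood $\mathcal U$ of $F$ on which the last assertion holds, the first $k$ components of $\Gamma_f$ have independent gradients on $B_\emptyset$, and $\Gamma_f$ has a zero in the interior of $B_\emptyset$. The last requirement can be met by (B).

We use one estimate. If $\theta$ and $\chi$ are smooth and compactly supported, then
$$\limsup_{\rho\to0}\big\|s^k\theta(\zeta)\chi(s/\rho)\big\|_{C^k}\leqslant C_\chi\sup|\theta|. \tag{3.7}$$
Indeed, a derivative containing $i$ differentiations in $s$ is $O(\rho^{k-i})$, and for $i=k$ no differentiation falls on $\theta$.

In the Banach–Mazur game on $\mathcal U$, two players alternately choose a decreasing sequence of nonempty open sets. A property is generic if the second player can force it to hold on the intersection [8, Theorem 8.33]. At move $j$ the second player will choose an open set, a point $x_j$, and disjoint closed balls $B_\omega$, $\omega\in\{-1,1\}^j$. Each ball has radius at most $2^{-j}$ and lies inside $B_{(\omega_1,\dots,\omega_{j-1})}$. Every $f$ in the open set will satisfy
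$$\omega_jf(x_j,\cdot)>0\text{ on }B_\omega,\qquad\Gamma_f\text{ has a zero in the interior of }B_\omega. \tag{3.8}$$

Let $\mathcal W$ be the opponent's latest move, and pick a polynomial $f\in\mathcal W$. Each current ball $B$ has a zero $\zeta_B$ of $\Gamma_f$ in its interior. Near $\zeta_B$, the common zeros of the first $k$ components form a smooth curve. Let $y$ be an affine function that vanishes at $\zeta_B$ and is a local coordinate on this curve. Let $\Gamma_{f,k}$ be the last component. Let $\chi_B$ be a cutoff with values in $[0,1]$, supported close to $\zeta_B$ and equal to 1 near it. Put
$$\theta:=\sum_B\chi_B\,\big(y^2-\tau^2-\Gamma_{f,k}\big).$$
If the supports and then $\tau>0$ are small, $\sup|\theta|$ is as small as we wish. Moreover, $\Gamma_f+(0,\dots,0,\theta)$ has two zeros $\zeta_B^\pm$ in the interior of each $B$ with nonsingular Jacobian, namely the points of the curve with $y=\pm\tau$.

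Take $\chi=1$ near zero. By (3.7), $f_1:=f+s^k\theta\chi(s/\rho)$ lies in $\mathcal W$ for small $\theta$ and $\rho$. It satisfies $\Gamma_{f_1}=\Gamma_f+(0,\dots,0,\theta)$. Since $f_1$ is smooth,
$$f_1\big((s,0),\zeta_B^\pm\big)=O(|s|^{k+1}).$$

Now take $\tilde\chi$ vanishing near zero with $\tilde\chi(1)=1$, and $\tilde\theta$ with $\sup|\tilde\theta|=\eta$ and $\tilde\theta(\zeta_B^\pm)=\pm\eta$. Put $f_2:=f_1+s^k\tilde\theta\tilde\chi(s/\tilde\rho)$ and $x_j:=(\tilde\rho,0)$. Then $\Gamma_{f_2}=\Gamma_{f_1}$ and
$$f_2(x_j,\zeta_B^\pm)=\pm\eta\tilde\rho^{\,k}+O(\tilde\rho^{\,k+1}).$$
Choose $\eta$ and then $\tilde\rho$ so small that $f_2\in\mathcal W$ and these values have the signs $\pm$. By continuity and (B), small balls about the $\zeta_B^\pm$ and a small neighborhood of $f_2$ in $\mathcal W$ satisfy (3.8). This completes the move.

Let $f$ lie in all the chosen sets. Let $\omega_1,\omega_2,\dots$ be independent symmetric signs, and let $P$ be the law of the single point of $\bigcap_jB_{(\omega_1,\dots,\omega_j)}$. By (3.8), $P$ has the required properties. □

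These propositions combine into the main result.

**Theorem 3.1.** *Let $k\geqslant1$ and let $k^*$ be given by* (1.1).

(i) *If $k\geqslant r$, then a generic $f\in C^k$ has the following property. For every $P$ and $\epsilon>0$ there is a constant $c$ such that*
$$\mathrm{Prob}\{\Delta_N(f,P)\geqslant\epsilon\}\leqslant c\,e^{-N\epsilon^2/2}\quad\text{for all }N. \tag{3.9}$$

(ii) *If $k\geqslant k^*$, then for all $f$ in an open dense subset of $C^k$, $\mathrm{vc}(f)$ is finite and* (3.9) *holds with $c$ independent of $P$ and $\epsilon$.*

(iii) *If $k<r$, then a generic $f$ in some nonempty open subset of $C^k$ admits a distribution $P$ such that $\Delta_N(f,P)\geqslant1/2$ almost surely for all $N$.*

(iv) *If $k<k^*$, then a generic $f$ in some nonempty open subset of $C^k$ has $\mathrm{vc}(f)=\infty$. Moreover, for every positive sequence $\epsilon_N\to0$, it admits a distribution $P$ with a Lebesgue density such that $\mathbb E\Delta_N(f,P)\geqslant\epsilon_N$ for all large $N$.*

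(v) *For every $f\in C^{r,1}$, the conclusion of* (i) *holds for $f+Q$ for almost every polynomial $Q$ of degree at most $r+M$, with $M$ as in Proposition* 3.2. *For every $f\in C^{k^*,1}$, the conclusion of* (ii) *holds for $f+Q$ for almost every $Q$ of degree at most $k^*$.*

**Proof.** Part (i) and the first half of part (v) follow from Propositions 3.1 and 3.2 and Lemma 2.1(ii).

Part (ii). The stably VC members of $C^k$ form an open set. It is dense by Proposition 3.3(ii), applied to polynomials $f$. Lemma 2.1 gives (3.9) with $c$ depending only on a bound for $\mathrm{vc}(f)$. The second half of part (v) follows in the same way.

Part (iii). Take $f$, $P$ and $x_j$ from Proposition 3.5. For fixed $N$, the events $\{P_N(C_f(x_j))=0\}$, $j\geqslant1$, are independent and have probability $2^{-N}$. Almost surely one of them occurs, while $P(C_f(x_j))=1/2$ for every $j$.

Part (iv). Take $f$ from Proposition 3.4, so that $\mathrm{vc}(f)=\infty$. For large $N$, let $j(N)$ be the largest $j\leqslant N$ with $2^{-j}\geqslant8\epsilon_N$. Since $j(N)\to\infty$, we can choose positive integers $d_j$ with $d_j\geqslant2^{j+1}N^2$ whenever $j(N)=j$. Let $P^{(j)}$ be the average of the uniform distributions on $d_j$ balls given by Proposition 3.4(i). Put $P:=\sum_{j\geqslant1}2^{-j}P^{(j)}$.

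Fix a large $N$ and let $j=j(N)$. Generate each observation by first drawing its mixture component. Let $N_j$ be the number drawn from $P^{(j)}$. Form a second sample by redrawing these $N_j$ observations independently from $P^{(j)}$ and keeping the others. It is again an iid sample from $P$.

Outside an event of probability at most $N^2/d_j$, no ball contains both one of the $N_j$ old observations and one of their replacements. Then there is $x\in O$ with $f(x,\cdot)>0$ at all the former and $f(x,\cdot)<0$ at all the latter. The two empirical measures of $C_f(x)$ differ by $N_j/N$. By the triangle inequality,
$$2\,\mathbb E\Delta_N(f,P)\geqslant\mathbb E[N_j/N]-N^2/d_j\geqslant2^{-j-1}\geqslant4\epsilon_N. \tag{3.10}$$
□

The theorem concerns generic functions and does not decide the behavior of a given $f$. The distributions in (iii) and (iv) depend on $f$, and the proof of (ii) gives no explicit bound for $\mathrm{vc}(f)$.

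**Remark 3.1.** In case (ii), the sample size
$$N\geqslant\frac2{\epsilon^2}\Big[\ln c+\ln\frac1\beta\Big]$$
guarantees $\Delta_N<\epsilon$ with probability at least $1-\beta$, whatever the distribution.

In case (iv) with $r\geqslant2$, we have $\nabla_\xi f\neq0$ everywhere and $P$ has a density. So the indicator of $\{f>0\}$ is almost H-calm with modulus 1 and order 1, and its expected value is continuous. Yet the sample size required can grow arbitrarily fast as $\epsilon\to0$. An estimate of order $\epsilon^{-2}\ln(1/\epsilon)$, as in [19, Remark 3.1], therefore needs an additional hypothesis, such as a lower bound on the radii $\delta_x(\epsilon)$.

**Remark 3.2.** If $k\geqslant k^*(n+1,r)$, then for $f$ in an open dense subset of $C^k$ all the level sets $\{\xi:f(x,\xi)>\eta\}$, $x\in\mathcal X$, $\eta\in\mathbb R$, form a VC class. This is the VC-major hypothesis of [15].

To prove it, repeat the proof of Proposition 3.3 with the values of $k,p,q,\Lambda$ belonging to $(n+1,r)$, and assign pairs $(x,\eta)$ to the rows. The points $x$ are still distinct, because sets with the same $x$ are nested and the identity block forbids nesting. For $j\geqslant1$, orthogonality to $V_0=(1,0,\dots,0)$ means that $\mu_j$ annihilates constants. The levels $\eta$ thus drop out, and (3.4) holds for all $(i,j)\in\Lambda$ with $j\geqslant1$. We lose $p+1$ equations. We also lose $p+1$ parameters, since the tuples lie in $\mathbb R^n$ rather than $\mathbb R^{n+1}$. So the difference in (3.5) is unchanged.

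## 4. Application

We now pass from indicators to piecewise smooth random functions and their subdifferentials. Here $\partial$ denotes the Clarke subdifferential in $x$, see [3], and $\mathbb H$ denotes the Hausdorff distance. For a random Lipschitz function $g$ put
$$G(x):=\mathbb E[g(x,\xi)],\qquad G_N(x):=\frac1N\sum_{i=1}^Ng(x,\xi^i),\qquad D_N:=\sup_{x\in\operatorname{int}\mathcal X}\mathbb H\big(\partial G_N(x),\partial G(x)\big).$$

Let $f_1,\dots,f_m$ be continuous switching functions on $\mathcal X\times\Xi$, and let
$$\sigma(x,\xi):=\big(\mathbf 1\{f_j(x,\xi)>0\}\big)_{j=1}^m\in\{0,1\}^m.$$
For each $\sigma\in\{0,1\}^m$, let $\phi_\sigma$ be a continuous vector valued function on $\mathcal X\times\Xi$ with $\|\phi_\sigma\|\leqslant L$. Put $\phi(x,\xi):=\phi_{\sigma(x,\xi)}(x,\xi)$. Part (iii) below follows Tian and Royset [21] in comparing subdifferentials through the Lipschitz constant of $G_N-G$.

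**Proposition 4.1.**

(i) *If every $f_j$ satisfies* (J), *then for every $P$ and $\epsilon>0$ there is $c$ such that*
$$\mathrm{Prob}\{Z_N\geqslant\epsilon\}\leqslant c\,e^{-N\epsilon^2/(8L^2)}\quad\text{for all }N. \tag{4.11}$$

(ii) *If every $\mathrm{vc}(f_j)$ is finite and the $\phi_\sigma$ are Hölder continuous in $x$ uniformly in $\xi$, then* (4.11) *holds with $c$ independent of $P$ and $\epsilon$.*

(iii) *Suppose that $\phi_\sigma=\nabla_xg_\sigma$ with $g_\sigma\in C^1$, and that $g(x,\xi):=g_{\sigma(x,\xi)}(x,\xi)$ is Lipschitz in $x$ uniformly in $\xi$. Then $D_N\leqslant Z_N$.*

**Proof.** Parts (i) and (ii). For a bounded real function $h$ put
$$R_N(h):=\mathbb E\sup_{x\in\mathcal X}\Big|\frac1N\sum_{i=1}^Ne_i\,h(x,\xi^i)\Big|,$$
where the $e_i$ are independent symmetric signs, independent of the sample. This quantity is subadditive. The contraction principle [10, Theorem 4.12] gives $R_N(h^2)\leqslant4\|h\|_\infty R_N(h)$. By polarization, $R_N(hh')\leqslant C(R_N(h)+R_N(h'))$, where $C$ depends only on bounds for $h$ and $h'$.

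Each coordinate of $\phi$ is a fixed polynomial, without constant term, in the indicators $\mathbf 1\{f_j>0\}$ and the coordinates $\phi_{\sigma,l}$ of the pieces. The symmetrization inequalities [22, Section 2.3] bound the expected uniform error of $h$ by $2R_N(h)$. They also give $R_N(\mathbf 1\{f_j>0\})\leqslant2\mathbb E\Delta_N(f_j,P)+N^{-1/2}$. Hence
$$\mathbb EZ_N\leqslant C'\Big(N^{-1/2}+\sum_j\mathbb E\Delta_N(f_j,P)+\sum_{\sigma,l}R_N(\phi_{\sigma,l})\Big),$$
with $C'$ independent of $P$ and $N$.

Each class $\{\phi_{\sigma,l}(x,\cdot):x\in\mathcal X\}$ is totally bounded in the supremum norm, so $R_N(\phi_{\sigma,l})\to0$. In the Hölder case its covering numbers grow polynomially. Dudley's entropy bound [22, Section 2.2] then gives $R_N(\phi_{\sigma,l})=O(N^{-1/2})$ uniformly in $P$. Now apply Proposition 3.1 or Lemma 2.1(i), followed by Lemma 2.1(ii).

Part (iii). Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. So for each $\xi$ we have $\nabla_xg(x,\xi)=\phi(x,\xi)$ for almost every $x$. By Fubini's theorem and dominated convergence, $\nabla G=\psi$ almost everywhere. Hence $G_N-G$ is Lipschitz on $\operatorname{int}\mathcal X$ with constant $Z_N$. The sum rule [3, Proposition 2.3.3] gives
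$$\partial G_N(x)\subset\partial G(x)+Z_N\mathcal B,$$
where $\mathcal B$ is the closed unit ball. The same holds with $G$ and $G_N$ exchanged. □

The proposition assumes neither continuity of $\psi$ nor Clarke regularity of $g$. By Section 3, its hypotheses on the switching functions are generic in $C^k$, for $k\geqslant r$ in part (i) and for $k\geqslant k^*$ in part (ii). For the function studied in [19] both thresholds are exact.

**Theorem 4.1.** *Let $n\geqslant2$, $k\geqslant1$ and $g(x,\xi)=\max(f(x,\xi),0)$ with $f\in C^k$. Let $L>0$ be a bound for $\|\nabla_xf\|$.*

(i) *If $k\geqslant r$, then for generic $f\in C^k$, every $P$ and every $\epsilon>0$, there is $c$ such that*
$$\mathrm{Prob}\{D_N\geqslant\epsilon\}\leqslant c\,e^{-N\epsilon^2/(8L^2)}\quad\text{for all }N. \tag{4.12}$$

(ii) *If $k\geqslant k^*$, then for all $f$ in an open dense subset of $C^k$,* (4.12) *holds with $c$ independent of $P$ and $\epsilon$.*

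(iii) *If $k<r$, then a generic $f$ in some nonempty open subset of $C^k$ admits a distribution for which $D_N\geqslant1/4$ almost surely for all $N$.*

(iv) *If $k<k^*$, then a generic $f$ in some nonempty open subset of $C^k$ admits, for every positive sequence $\epsilon_N\to0$, a distribution with a Lebesgue density for which $\mathbb ED_N\geqslant\epsilon_N$ for all large $N$.*

**Proof.** Parts (i) and (ii). Apply Proposition 4.1 with $m=1$, $f_1=f$, $g_1=f$ and $g_0=0$, together with Proposition 3.2 and Theorem 3.1(ii). In part (ii) the gradient $\nabla_xf$ is Lipschitz, because $k^*\geqslant n+r-1\geqslant2$.

Part (iii). Take $f$, $P$ and $x_j$ from Proposition 3.5. Since $f(x_j,\cdot)$ has no zero on the compact support of $P$, the function $G$ is $C^1$ near $x_j$, and
$$\frac{\partial G}{\partial u_0}(x_j)=\mathbb E\Big[\frac{\partial f}{\partial u_0}(x_j,\xi)\,\mathbf 1\{f(x_j,\xi)>0\}\Big]\geqslant\frac14.$$
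Almost surely there is $j$ with $f(x_j,\xi^i)<0$ for all $i\leqslant N$. For this $j$ we have $\partial G_N(x_j)=\{0\}$.

Part (iv). Use the distribution, the two samples and the point $x\in O$ from the proof of Theorem 3.1(iv). Let $G_N'$ and $D_N'$ belong to the second sample. Near $x$, the difference $G_N-G_N'$ equals $N^{-1}\sum f(\cdot,\xi^i)$, summed over the $N_j$ replaced observations. This function is $C^1$, and by Proposition 3.4(ii) its gradient at $x$ has norm at least $N_j/(2N)$. The set $\partial G_N(x)$ is the translate of $\partial G_N'(x)$ by that gradient. Therefore $D_N+D_N'\geqslant N_j/(2N)$ outside an event of probability at most $N^2/d_j$. As in (3.10), this gives $2\,\mathbb ED_N\geqslant2\epsilon_N$. □

Every interior Clarke stationary point $x_N$ of the SAA problem satisfies $d(0,\partial G(x_N))\leqslant D_N$. In case (ii), a sample of size $8L^2\epsilon^{-2}\ln(c/\beta)$ therefore makes all such points $\epsilon$-stationary for the true problem with probability at least $1-\beta$, under every distribution on $\Xi$.
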